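# Nonparametric asymptotics for independent component models of replicated point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalized likelihood estimator of the independent-component model for replicated point processes when the spline basis grows with the sample size $n$ and the nonnegativity constraints may be active. We approximate the estimator, in norm, by the solution of a Gaussian quadratic program, for bases of dimension up to $n^{1/2-c}$. The exponent $1/2$ is sharp. As the basis grows, linear functionals become asymptotically normal even under active constraints, but they can acquire a drift that destroys root-$n$ consistency. One Newton step removes the drift.

## 1 Introduction

When a point process is observed many times, the variation of its intensity across replications can be estimated. Wu et al. (2013) and Picard et al. (2024) do this with principal components. Gervini (2016) instead writes the intensity as a sum of nonnegative components with independent scores, and fits the components by penalized likelihood. Using the theory of Geyer (1994), he shows that the limit law of the estimator is that of the maximizer of a Gaussian quadratic form over a cone. His theorem assumes a fixed basis that contains the true components. Later work on related models avoids the constraints (Gervini, 2017) or still holds the basis fixed (Gervini and Kopischke, 2026).

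Growing dimensions have been studied in neighboring problems. Austern et al. (2025) and Fan et al. (2026) obtain rates of convergence, minimax in the latter paper, for kernel estimators of the components of a continuous topic model. Gassiat et al. (2018) prove that histogram likelihoods estimate mixture weights efficiently, if the densities are positive and the partition is refined slowly enough. Portnoy (1988) and Lin et al. (2024) treat estimators of growing dimension without inequality constraints. For Gaussian vectors projected on large convex sets, Goldstein et al. (2017) and Han et al. (2022) prove normality of squared distances and likelihood ratios. None of these results gives the distribution of the component estimators, in particular when a component vanishes on part of the region.

In this paper we extend Gervini's theorem to growing bases, for the same estimator and with its constraints. Section 2 describes the model, Section 3 gives the results, and Section 4 specializes them to Gamma scores. The proofs are in the Supplementary Material that follows the references.

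## 2 Independent-component model and its estimator

Let $B=[0,1]^d$. Given the scores $U=(U_1,\dots,U_p)$, the process $X$ is Poisson with intensity $\Lambda(t)=U^T\phi(t)$, where $\phi_1,\dots,\phi_p$ are densities on $B$. The scores are independent, nonnegative and nondegenerate, with a law indexed by $\eta$ in an open set $\mathcal H\subseteq\mathbb R^r$. Put $\theta=(\phi,\eta)$. With respect to $dx=\sum_m dt_1\cdots dt_m/m!$, the density at $x=\{t_1,\dots,t_m\}$ is
$$f_\theta(x)=\sum_{\mathbf k\in\{1,\dots,p\}^m}\pi_\eta(\mathbf k)\prod_{j=1}^m\phi_{k_j}(t_j),\qquad \pi_\eta(\mathbf k)=E_\eta\big(e^{-\sum U_k}U_{k_1}\cdots U_{k_m}\big).\tag{1}$$
We write $\ell_\theta=\log f_\theta$, and use (1) also when the $\phi_k$ are not normalized.

Let $b_1,\dots,b_q$ be the tensor-product B-splines of a fixed order $\varrho\ge1$, with $N$ equal knot intervals on each axis. Let $\mathcal C_n$ be the set of $p$-tuples of spline densities with nonnegative coefficients. Given $n$ independent replications, the estimator $\hat\theta$ is a global maximizer over $\Theta_n=\mathcal C_n\times\mathcal H$ of
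$$\rho_n(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(X_i)-\zeta P(\theta),\qquad P(\theta)=\sum_k\int_B|\mathrm H\phi_k|^2,$$
where $\mathrm H$ is the Hessian. Both $N$ and $\zeta\in[0,1]$ are nonrandom and may depend on $n$. If $\zeta>0$ we require $\varrho\ge3$ and $d\le3$. The resolution $h$ and the effective dimension $K\le q$ of the fit are defined by
$$1/h=\min(N,\lfloor\zeta^{-1/4}\rfloor),\qquad K=h^{-d}.$$

We assume the following throughout. The letters $c$ and $C$ denote positive constants.

**A1.** The true components $\phi_{0k}$ are continuous and linearly independent, and $\sum_k\phi_{0k}>0$ on $B$. Individual components may vanish.

**A2.** The family of score laws is closed under relabeling, and weak convergence to the true score law forces $\eta\to\eta_0$. The gradients $\nabla\pi_{\eta_0}(\mathbf k)$ span $\mathbb R^r$. In a neighborhood of $\eta_0$, each moment of $U$ is bounded and each derivative of $\log\pi_\eta(\mathbf k)$ is bounded by a polynomial in $m$. So is $\pi_\eta(\mathbf k)/\pi_\eta(\mathbf k')$ when $\mathbf k$ and $\mathbf k'$ differ in one entry.

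**A3.** We have $q\le n^C$, and there are nonrandom $\bar\theta=(\bar\phi,\eta_0)\in\Theta_n$ such that
$$a_n=\|\bar\phi-\phi_0\|_\infty+\zeta h^{-2}\|\mathrm H\bar\phi\|_\infty\quad\text{satisfies}\quad r_n:=\sqrt{K/n}+a_n=O(n^{-c}).$$

If $\phi_0\in C^2(B)$ and $\varrho\ge2$, one can take $a_n=O(K^{-2/d})$; see Section S1.

## 3 Asymptotics

It is convenient to regard $\eta$ as the value of $\theta$ at an extra point $*$ of unit mass. Norms $\|\cdot\|_a$ and inner products $\langle\cdot,\cdot\rangle$ then refer to $B^*=B\cup\{*\}$. Primes denote derivatives in $\theta$, with directions in brackets. Statements about $\hat\theta$ hold after relabeling its components. We begin with consistency.

**Theorem 1.** *A maximizer $\hat\theta$ exists with probability tending to one. It satisfies $\|\hat\theta-\theta_0\|_2=O_P(r_n)$, and $\|\hat\theta-\theta_0\|_\infty=O_P(n^\gamma r_n)$ for every $\gamma>0$.*

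Let $T=\{v\in L^2(B^*):\int_Bv=0\}$, and let $I(u,v)=-E\ell_0''[u,v]$ be Fisher's information. Lemma 1 shows that $I$ is equivalent to the $L^2$ inner product on $T$. Let $Z$ be a centered Gaussian linear process on $T$ with covariance $I$. Define $\delta_n(Z)$ as the maximizer of
$$Z[\delta]-\tfrac12I(\delta,\delta)-n\zeta P(\theta_0+\delta/\sqrt n)\quad\text{over}\quad\delta\in\sqrt n\,(\mathcal C_n\times\mathbb R^r-\theta_0).\tag{2}$$

**Theorem 2.** *For each $n$, the sample and $Z$ can be coupled so that, for every $\gamma>0$,*
$$\big\|\sqrt n(\hat\theta-\theta_0)-\delta_n(Z)\big\|_2=O_P\Big\{n^\gamma\big(\sqrt{qK/n}+\sqrt n\,a_n^2\big)\Big\}.$$
*Conversely, there is a model with $K=q$ and $a_n=0$ in which, whenever $n^c\le q\le n^{1-c}$, every coupling has error at least a constant times $q/\sqrt n$ with probability tending to one.*

So the error vanishes if $q\le n^{1/2-c}$ and $a_n\le n^{-1/4-c}$, and the exponent $1/2$ cannot be raised. Suppose the basis is fixed, $\bar\theta=\theta_0$ and $\sqrt n\zeta\to\kappa$. Then the feasible sets in (2) increase to the tangent cone, and the criterion tends, up to a constant, to $\{Z-\kappa\nabla P(\theta_0)\}[\delta]-I(\delta,\delta)/2$. Under our assumptions this recovers Theorem 2 of Gervini (2016).

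That fixed-basis limit is generally not normal when constraints are active. A growing basis behaves differently. Let $L(\theta)=\langle g,\theta\rangle$, with $g\in L^2(B^*)$, be a functional that is not identically zero on $T$. Examples are a coordinate of $\eta$ and the mass that a component gives to a region. Define $u\in T$ by $I(u,v)=L(v)$ for all $v\in T$. Let $\mu_n$ and $\sigma_n^2$ be the mean and variance of $L\{\delta_n(Z)\}$.

**Theorem 3.** *Suppose $K\to\infty$, $qK\le n^{1-c}$ and $a_n=O(\sqrt{K/n})$.*

*(a) Whatever the zero sets of the components,*
$$\frac{\sqrt n\,L(\hat\theta-\theta_0)-\mu_n}{\sigma_n}\overset{D}{\to}\mathrm N(0,1).$$
*Moreover $\liminf\sigma_n>0$, $\sigma_n^2\le I(u,u)$ and $\mu_n=O(\sqrt K)$.*

*(b) Let $L(\theta)=\int_B g_k\phi_k$, where $g_k\ge0$, $\int g_k>0$ and $g_k\phi_{0k}=0$. Then $\mu_n\ge c\sqrt K$ for large $n$. Hence $L(\hat\theta-\theta_0)$ has exact order $\sqrt{K/n}$ in probability.*

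Thus root-$n$ consistency fails when a component vanishes on a set of positive measure, however slowly $K$ grows.

To remove the drift, let $V$ be the space of elements of $T$ whose components are splines. Let $\hat A=-\rho_n''(\hat\theta)$, as a bilinear form on $V$, and put
$$\check\theta=\hat\theta+\hat A^{-1}\rho_n'(\hat\theta).$$
This is a Newton step that ignores the inequality constraints. Ketz (2018) and Bing et al. (2022) use this device for other boundary problems.

**Theorem 4.** *Suppose $\phi_0$ and $g$ are $C^2$ on $B$, $\varrho\ge2$ and $n^{d/8+c}\le K\le n^{1/2-c}$. Then*
$$\sqrt n\,L(\check\theta-\theta_0)=\frac1{\sqrt n}\sum_i\ell_0'(X_i)[u]+o_P(1)\overset{D}{\to}\mathrm N\{0,I(u,u)\},$$
*and $L(\hat A^{-1}L)\to I(u,u)$ in probability. If all components are strictly positive, then $\check\theta=\hat\theta$ with probability tending to one, and $L(\hat\theta)$ is semiparametrically efficient.*

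## 4 Example: Gamma scores

Let $U_k\sim\mathrm{Gamma}(\alpha_k,\beta)$, with common scale $\beta$ and $\mathcal H=(0,\infty)^{p+1}$. If $k$ occurs $m_k$ times in $\mathbf k$, then
$$\pi_\eta(\mathbf k)=\prod_k\frac{\Gamma(\alpha_k+m_k)}{\Gamma(\alpha_k)}\frac{\beta^{m_k}}{(1+\beta)^{\alpha_k+m_k}},$$
from which A2 follows directly. Suppose also that A1 holds with $C^2$ components, $d\le3$, and cubic splines are used with $K\asymp q\asymp n^{d/(4+d)}$. Then all four theorems apply, and Theorem 1 gives the usual rate $n^{-2/(4+d)}$. The drift can affect the score parameters too.

**Theorem 5.** *Assume the conditions of Theorem 3. Let $p=2$, let $\phi_{02}>0$, and let $\phi_{01}$ vanish on a set of positive measure. If the true $\beta$ is small enough, then $|\hat\alpha_2-\alpha_2|$ has exact order $\sqrt{K/n}$ in probability.*

Data-driven choices of $p$ and $\zeta$, and bases other than B-splines, are not covered by these results.

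## References

Austern, M., Guo, Y., Ke, Z.T., and Liu, T. (2025). Poisson-process topic model for integrating knowledge from pre-trained language models. arXiv:2503.17809.

Baldi, P., and Rinott, Y. (1989). On normal approximations of distributions in terms of dependency graphs. *Annals of Probability* **17** 1646–1650.

Bing, X., Bunea, F., and Niles-Weed, J. (2022). Estimation and inference for the Wasserstein distance between mixing measures in topic models. arXiv:2206.12768.

Birman, M.S., and Solomjak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* **2** 295–317.

de Boor, C. (2001). *A Practical Guide to Splines.* Springer, New York.

Fan, J., Ke, Z.T., and Shi, Z. (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.

Gassiat, E., Rousseau, J., and Vernet, E. (2018). Efficient semiparametric estimation and model selection for multidimensional mixtures. *Electronic Journal of Statistics* **12** 703–740.

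Gervini, D. (2016). Independent component models for replicated point processes. *Spatial Statistics* **18** 474–488. arXiv:1506.00137.

Gervini, D. (2017). Multiplicative component models for replicated point processes. arXiv:1705.09693.

Gervini, D., and Kopischke, S.A. (2026). Trend and seasonality estimation for point-process time series. arXiv:2605.21884.

Geyer, C.J. (1994). On the asymptotics of constrained M-estimation. *Annals of Statistics* **22** 1993–2010.

Goldstein, L., Nourdin, I., and Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Annals of Applied Probability* **27** 1–47.

Han, Q., Sen, B., and Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. *Annals of Statistics* **50** 376–406.

Kagan, A.M., Linnik, Y.V., and Rao, C.R. (1973). *Characterization Problems in Mathematical Statistics.* Wiley, New York.

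Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. *Journal of Econometrics* **207** 285–306.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M.J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Picard, F., Rivoirard, V., Roche, A., and Panaretos, V. (2024). PCA for point processes. arXiv:2404.19661.

Podosinnikova, A., Bach, F., and Lacoste-Julien, S. (2015). Rethinking LDA: moment matching for discrete ICA. arXiv:1507.01784.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics* **16** 356–366.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12** 389–434.

Van der Vaart, A. (2000). *Asymptotic Statistics.* Cambridge University Press.

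Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica* **5** 299–308.

Wong, W.H., and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* **23** 339–362.

Wu, S., Müller, H.-G., and Zhang, Z. (2013). Functional data analysis for point processes with rare events. *Statistica Sinica* **23** 1–23.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields* **170** 821–845.

## Supplementary Material

We write $\mathbb E_n$ for the sample mean and "whp" for "with probability tending to one". The symbol $\tilde O(s_n)$ means $O_P(n^\gamma s_n)$ for every $\gamma>0$. The letter $w$ stands for a function $C(1+m)^C$ of the number of points $m$, with constants that may change from line to line. All moments of $w$ are finite, so $\max_im_i\le n^\gamma$ whp.

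### S1 Spline estimates

Let $\Omega$ be the bilinear form of $P$. Divide $B$ into $K$ cubes $Q$ of side $h$, and let $|Q-Q'|$ be their distance in units of $h$. Distances in $B$ use the maximum norm. A *piecewise spline* is a function that agrees with some spline on each cube. For such a function put
$$[v]_Q^2=K\int_Q(|v|^2+\zeta|\mathrm Hv|^2),\qquad\|v\|^2=|v(*)|^2+K^{-1}\sum_Q[v]_Q^2.$$

Either the cubes are the knot cells, or $h^4/16\le\zeta\le h^4$. Rescale $Q$ to the unit cube. Equivalence of norms on polynomials in the first case, and the Sobolev and Poincaré inequalities in the second, give
$$\sup_Q|v|\le C[v]_Q,\qquad[v]_Q\le CK\!\int_Q|v|+C\Big(K\zeta\!\int_Q|\mathrm Hv|^2\Big)^{1/2},\qquad Kh^4\!\int_Q|\mathrm Hv|^2\le C[v]_Q^2.\tag{3}$$
Also $\zeta P(\bar\theta)\to0$. Indeed it is $O(a_n)$ in the first case, because $\|\mathrm H\bar\phi\|_\infty\le Ch^{-2}$, and it is $O(a_n^2)$ in the second.

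A linear functional $\lambda$ on splines has *envelope* $l$ if
$$|\lambda[v]|\le l_*|v(*)|+K^{-1}\sum_Ql_Q[v]_Q.$$
By the Hahn–Banach theorem, $\lambda$ is then a sum of functionals bounded by the individual terms. Let $|\lambda|_\infty$ be the smallest constant envelope, and let $\|\lambda\|_*\le\sqrt2|\lambda|_\infty$ be the norm dual to $\|\cdot\|$.

We use three standard properties of B-splines (de Boor, 2001).

- They are nonnegative and sum to one.
- The coefficients of the B-splines that meet a knot cell are bounded by $C$ times the root mean square of the spline on that cell.
- For $\varrho\ge2$, an affine function $a$ has coefficients $a(\tau_j)$, where the $\tau_j$ are the knot averages. For $\varrho=1$ we let $\tau_j$ be the cell centers.

In particular, if $N\to\infty$, a spline uniformly close to $\phi_{0k}$ has coefficients uniformly close to $\phi_{0k}(\tau_j)$.

For $v=\sum c_jb_j$ define $\omega\diamond v=\sum\omega(\tau_j)c_jb_j$. If the derivatives of $\omega$ of order $i\le2$ are $O(h^{-i})$, then
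$$[\omega\diamond v]_Q\le C\sum_{|Q'-Q|\le1}[v]_{Q'}.\tag{4}$$
The $L^2$ part follows from the second property. For the Hessian, subtract affine approximations from $v$ and $\omega$ on a knot cell. The numbers $\omega(\tau_j)c_j$ then differ from the coefficients of an affine function by at most $CN^{-2}$ times the root mean square of $|\mathrm Hv|+h^{-1}|\nabla v|+h^{-2}|v|$ on the cell. Now use $|\mathrm Hb_j|\le CN^2$, $\zeta\le h^4$ and the interpolation inequality $h^2\int_Q|\nabla v|^2\le C\int_Q(|v|^2+h^4|\mathrm Hv|^2)$.

Similarly, for a fixed $f\in C^2$ and $\varrho\ge2$, we have $\|f\diamond1-f\|_\infty\le CN^{-2}$ and $\|\mathrm H(f\diamond1)\|_\infty\le C$. Normalizing $\phi_{0k}\diamond1$ gives $a_n=O(h^2)$, as stated in Section 2.

Below, $\omega_{Q,j}$ is a smooth function with values in $[0,1]$ and derivatives $O(h^{-i})$. It equals one within distance $jh$ of $Q$ and vanishes beyond distance $(j+1)h$.

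### S2 Likelihood and information

By (1), $f_\theta(x\cup t)=f_\theta(x)\hat U(x)^T\phi(t)$ for a vector $\hat U(x)$, which at $\theta_0$ equals $E(U\mid X=x)$. By A2, the ratios of its coordinates are at most $w$ for every $\phi\ge0$ and $\eta$ near $\eta_0$. For $t\in x$ put
$$z_t=\frac{\partial\ell_\theta(x)}{\partial\phi(t)}=\frac{\hat U(x\setminus t)}{\hat U(x\setminus t)^T\phi(t)}.$$
Then $z_t^T\phi(t)=1$ and $\partial^2\ell_\theta/\partial\phi(t)^2=-z_tz_t^T$.

Let $x^*=x\cup\{*\}$ and $|v|_x=\sum_{t\in x^*}|v(t)|$. If $\phi\ge0$ and $\|\theta-\theta_0\|_\infty$ is small, then
$$1/w\le z_{tk}\le w,\qquad|\ell_\theta^{(j)}[v_1,\dots,v_j]|\le w\prod_i|v_i|_x\quad(j=1,2,3).\tag{5}$$
To see the second bound, note that differentiating (1) in $\phi_k(t)$ fixes the label of $t$ at $k$. Changing that label to the one of the largest component at $t$, whose value is at least $c$, costs a factor $w$. A derivative in $\eta$ also costs a factor $w$. So the partial derivatives of $f_\theta$ are at most $wf_\theta$ in absolute value, which gives (5).

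Given $U$ and $m$, the points are independent with a uniformly bounded density. Hence, for $a\ge0$,
$$E\,w\sum_{t\in X^*}a(t)\le C\int a,\qquad E\,w\sum_{s\ne t\in X^*}a(s,t)\le C\iint a.\tag{6}$$
By A2 we may differentiate $\int f_\theta\,dx=1$ termwise. This gives $E\ell_0'[v]=0$ and $I(u,v)=E\,\ell_0'[u]\ell_0'[v]$ on $T$.

**Lemma 1.** *We have $I(u,v)=\langle u,Mv\rangle+\langle u,Rv\rangle$, where $R$ is an integral operator with bounded kernel, $M(*)$ is the identity, and*
$$M(t)=E\{\hat U\hat U^T/\hat U^T\phi_0(t)\},\qquad t\in B,$$
*is bounded and uniformly positive definite. Moreover $I(v,v)\ge c\|v\|_2^2$ on $T$.*

*Proof.* Separate the diagonal terms of $\ell_0''$ from the rest. The rest has a bounded kernel by (5) and (6). The diagonal terms give $M$, through the identity
$$E\sum_{t\in X}a(t,X\setminus t)=\int_B E\{a(t,X)\hat U(X)^T\phi_0(t)\}\,dt.$$
Suppose $a^T\hat U=0$ almost surely for a vector $a$. The covariance of $a^TU$ with the count in any set is then zero, so $\sum_ka_k\mathrm{Var}(U_k)\phi_{0k}=0$ and $a=0$. As $|\hat U|/w\le\hat U^T\phi_0(t)\le C|\hat U|$, the claims about $M$ follow. The same argument shows that, at $\theta_0$ and for any given $w$,
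$$E\sum_{t\in X\cap Q}\{z_t^Tv(t)\}^2/w\ge c\int_Q|v|^2.\tag{7}$$

Next suppose $v\in T$ and $I(v,v)=0$, so that $f_0'[v]=0$ almost everywhere. We use the diagonal structure of cumulants, as in Podosinnikova et al. (2015). The ratios $f_\theta(x)/f_\theta(\emptyset)$ are the mixed moments of $\Lambda$ under the score law tilted by $e^{-\sum U_k}$. The corresponding cumulants are $\sum_k\kappa_{jk}\phi_k^{\otimes j}$, where $\kappa_{jk}$ is the $j$th tilted cumulant of $U_k$. So these functions have derivative zero in the direction $v$.

Each tilted score has a moment generating function and is not normal, so $\kappa_{jk}\ne0$ for some $j\ge3$. Choose bounded functions $\phi^k$ with $\int\phi^k\phi_{0l}=1\{k=l\}$. Integrate the differentiated cumulant against $\phi^k$ in $j-1$ arguments. The terms with $l\ne k$ vanish, and what remains shows that $v_k$ is proportional to $\phi_{0k}$. Since $\int v_k=0$, we get $v_k=0$. Linear independence in (1) then gives $v(*)^T\nabla\pi_{\eta_0}(\mathbf k)=0$ for all $\mathbf k$, so $v=0$.

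Finally, suppose unit vectors $v_j\in T$ satisfy $I(v_j,v_j)\to0$. By weak lower semicontinuity and the preceding argument, $v_j\to0$ weakly. Since $R$ is compact, $\langle v_j,Mv_j\rangle\to0$, a contradiction. ∎

**Lemma 2.** *Let $G_x$ be bilinear forms with $|G_x(u,v)|\le w|u|_x|v|_x$. Uniformly over piecewise splines,*
$$|(\mathbb E_n-E)G(u,v)|\le\tilde O(\sqrt{K/n})\,\|u\|\,\|v\|.$$

*Proof.* Regard $G_x$ as a matrix in an orthonormal basis, whose dimension is $\nu\le n^C$. By (3) and (6), its norm is at most $Kw$, and $EGG^T$ and $EG^TG$ have norms at most $CK$. Setting $G_x=0$ when $m>n^\gamma$ leaves $\mathbb E_nG$ unchanged whp and changes $EG$ by $O(1/n)$.

Now apply the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered summands with norms at most $a$, and with both summed second-moment matrices of norm at most $s^2$, it bounds the probability that the sum has norm above $t$ by $2\nu\exp\{-t^2/(2s^2+2at/3)\}$. Here $a\le Kn^{C\gamma}$ and $s^2\le CnK$. ∎

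In particular $\mathbb E_n\{w\,\#(X\cap Q)\}\le C/K$ for all $Q$ whp. Therefore, whp,
$$\mathbb E_nw|v|_X\le C|v(*)|+CK^{-1}\sum_Q[v]_Q,\qquad\mathbb E_nw|v|_X^2\le C\|v\|^2.\tag{8}$$

### S3 The global maximizer

**Lemma 3.** *A maximizer exists whp, and $\|\hat\theta-\theta_0\|_1+\zeta P(\hat\theta)=o_P(1)$.*

*Proof.* We first use a bracketing argument in the manner of Wong and Shen (1995). By (5), uniformly over all $\theta$ with $\rho_n(\theta)\ge\rho_n(\bar\theta)$,
$$\mathbb E_n(\ell_\theta-\ell_0)\ge\zeta P(\theta)-o_P(1).\tag{9}$$
We have $f_\theta\le m!\|\phi\|_\infty^m$ and $f_0\ge c^{m+1}$. By (3), $\|\phi\|_\infty\le CK\{1+\zeta P(\theta)\}^{1/2}$. So (9) forces $\zeta P(\theta)\le\log^2n$ whp.

Fix a small $\gamma$. The spline densities that obey this bound have a uniform $n^{-2\gamma}$-net of log-cardinality at most $Kn^{C\gamma}$. If $1/h=N$, this follows by counting coefficients. Otherwise it follows from the bound $C\varepsilon^{-d/2}$ for the uniform entropy of the unit ball of $H^2(B)$ (Birman and Solomjak, 1967).

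In (1), replace each $\phi_k$ by its net point plus $n^{-2\gamma}$. Round the count probabilities $\pi_\eta(\mathbf k)/\prod m_k!$ up to multiples of $1/n$, and discard the terms with $m>n^\gamma$. This produces $e^{o(n)}$ functions $\bar f\ge f_\theta1\{m\le n^\gamma\}$. The difference has integral $o(1)$ uniformly, because
$$\int\bar f\le(1+2n^{-2\gamma})^{n^\gamma}\{\Pr\nolimits_\theta(m\le n^\gamma)+(1+n^\gamma)^p/n\}.$$
Apply Markov's inequality to $\prod_i(\bar f/f_0)^{1/2}(X_i)$ and take a union bound. Whp, the left side of (9) is at most $2\log\{\int\sqrt{f_\theta f_0}+o(1)\}+o(1)$. Hence $\zeta P(\theta)$ and $\int|f_\theta-f_0|$ are $o_P(1)$, uniformly over the $\theta$ considered.

It remains to show that $\int|f_{\theta_j}-f_0|\to0$ implies $\|\theta_j-\theta_0\|_1\to0$ after relabeling. The counts are tight, so the scores are tight. Along a subsequence the scores converge weakly to some $U'$ with independent coordinates, and the matrices $(\int\phi^l\phi_{jk})_{lk}$ converge to some $a$.

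The tilted variances converge to those of $U'$, say $\kappa_{2k}'$. The tilted covariance functions $\sum_k\kappa_{2k}(\eta_j)\phi_{jk}\otimes\phi_{jk}$ converge in $L^1$ to the true one. Integrating both arguments against the $\phi^l$ gives $a\,\mathrm{diag}(\kappa_2')a^T=\mathrm{diag}(\kappa_2)$. So $a$ is invertible and each $U'_k$ is nondegenerate. Integrating only one argument then gives $\phi_{jk}\to\sum_la_{lk}\phi_{0l}$ in $L^1$.

The limiting model has density $f_0$. The law of a Cox process determines that of its intensity, so $aU'$ has the law of $U$. By the Darmois–Skitovich theorem (Kagan et al., 1973, ch. 3), a variable that enters two independent linear forms of independent variables is normal. No $U_k'$ is normal, so each column of $a$ has one nonzero entry. The columns sum to one, so $a$ is a permutation matrix, and A2 gives $\eta_j\to\eta_0$.

Whp, then, the maximization is confined to a compact set, on which the maximum is attained. ∎

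Convergence in $L^1$ does not justify a Taylor expansion at $\hat\theta$. The next lemma takes its place.

**Lemma 4.** *Let $\tilde\theta\in\Theta_n$ be random, with $\|\tilde\theta-\theta_0\|_\infty+\zeta P(\tilde\theta)=o_P(1)$, and let $v=\hat\theta-\tilde\theta$. Whp,*
$$\rho_n'(\tilde\theta)[v]\ge c\,\|v\|\min(\|v\|,K^{-1/2}).$$

*Proof.* Define $\sigma=\min([v]_Q,[v]_Q^{1/2})$ on $Q$, $\sigma(*)=|v(*)|$, and $\Psi=\|\sigma\|_2^2$. Since $[v]_Q\le\sqrt K\|v\|$, it suffices to prove the lower bound $c\Psi$.

Fix a small $\varepsilon>0$, and let $\mathcal D$ be the union of the cubes with $[v]_Q>\varepsilon$. By (3) and Lemma 3, $K^{-1}\sum[v]_Q=o_P(1)$, so $|\mathcal D|=o_P(1)$. Put $v^s=v1_{B^*\setminus\mathcal D}$, $\theta^s=\tilde\theta+v^s$ and $\xi_t=z_t(\tilde\theta)^Tv(t)\ge-1$. Then
$$0\le\rho_n(\hat\theta)-\rho_n(\tilde\theta)=\rho_n'(\tilde\theta)[v]+\mathbb E_nR_1+\mathbb E_nR_2-\zeta\Omega(v,v),\tag{10}$$
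where
$$R_1=\ell_{\theta^s}-\ell_{\tilde\theta}-\ell_{\tilde\theta}'[v^s],\qquad R_2=\ell_{\hat\theta}-\ell_{\theta^s}-\sum_{t\in x\cap\mathcal D}\xi_t.$$

*Outside $\mathcal D$.* By (5), (8) and Lemma 2,
$$\mathbb E_nR_1\le-\tfrac12I(v^s,v^s)+\{C\varepsilon+o_P(1)\}\|v^s\|^2.$$
Lemma 1 gives $I(v^s,v^s)\ge c\|v^s\|_2^2-C|\int_Bv^s|^2$. The quantity $|\int_Bv^s|\le\int_{\mathcal D}|v|$ is both $o_P(1)$ and at most $C_\varepsilon\Psi$. So, for small $\varepsilon$,
$$\mathbb E_nR_1-\zeta\int_{B\setminus\mathcal D}|\mathrm Hv|^2\le-c\|v^s\|^2+o_P(1)\Psi.\tag{11}$$

*On $\mathcal D$.* If $x\cap\mathcal D=\{t\}$, then (5) gives
$$\ell_{\hat\theta}-\ell_{\theta^s}=\log\{z_t(\theta^s)^T\hat\phi(t)\}\le\log(1+\xi_t)+w|v^s|_x.$$
If $x\cap\mathcal D$ has several points, change $\tilde\phi$ to $\hat\phi$ at one point at a time. The bound on the ratios of $\hat U$ gives $\ell_{\hat\theta}-\ell_{\theta^s}\le\sum_{t\in x\cap\mathcal D}w(1+|v(t)|)^{1/2}$, and we also have $-\xi_t\le2-|\xi_t|$. Since $(1+|v|)^{1/2}\le C_\varepsilon\sigma$ on $\mathcal D$, in every case
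$$R_2\le-c\sum_{t\in x\cap\mathcal D}\min(\xi_t^2,|\xi_t|)+C_\varepsilon w\sum_{t\in x\cap\mathcal D}\ \sum_{s\in x^*\setminus t}\sigma(t)\sigma(s).$$

By (6) and Lemma 2, the last term has sample mean at most $C_\varepsilon\{|\mathcal D|^{1/2}+o_P(1)\}\Psi=o_P(1)\Psi$. For $t\in Q$ we have $\min(\xi_t^2,|\xi_t|)\ge\xi_t^2/\{w(1+[v]_Q)\}$, and $\xi_t$ differs from $z_t(\theta_0)^Tv(t)$ by at most $o_P(1)w[v]_Q$. Apply (7), (8) and Lemma 2 to $v1_Q$. Whp, for all $Q$,
$$\mathbb E_n\sum_{t\in X\cap Q}\min(\xi_t^2,|\xi_t|)+\zeta\int_Q|\mathrm Hv|^2\ge\frac{c[v]_Q^2}{K(1+[v]_Q)}\ge c\int_Q\sigma^2.$$
Sum over $Q\subseteq\mathcal D$, and combine with (10) and (11). ∎

### S4 The quadratic program

Put $A=I+2\zeta\Omega$ and $A^0(u,v)=\langle u,Mv\rangle+2\zeta\Omega(u,v)$. Call a spline $v$ *feasible* if $\bar\phi+v$ has nonnegative coefficients. We use two solution maps.

- $S(\lambda)$ maximizes $\lambda[v]-A(v,v)/2$ over feasible $v\in V$.
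- $\Xi(\lambda)$ maximizes $\lambda[v]-A^0(v,v)/2$ over all feasible $v$, with no integral constraints.

Both vanish at $\lambda=0$. Adding the two optimality inequalities shows that $e=S(\lambda)-S(\lambda')$ satisfies
$$A(e,e)\le(\lambda-\lambda')[e],\qquad\text{hence}\quad\|e\|\le C\|\lambda-\lambda'\|_*.\tag{12}$$
The same holds for $\Xi$ and $A^0$. The coordinate $\Xi(\lambda)(*)$ is simply the coefficient of $v(*)$ in $\lambda$.

**Lemma 5.** *(a) If $\lambda-\lambda'$ has envelope $l$, then*
$$[\Xi(\lambda)-\Xi(\lambda')]_Q\le C\sum_{Q'}e^{-c|Q-Q'|}l_{Q'}.$$
*(b) We have $S(\lambda)=\Xi(\lambda+y)$ with $y=-RS(\lambda)+\nu$, where $\nu$ is constant on $B$ and zero at $*$, and $y$ acts by inner product. If $\|\lambda\|_*\le1$, then $\|y\|_\infty\le C\|\lambda\|_*$ and $\|S(\lambda)\|_\infty\le C|\lambda|_\infty$.*

*Proof.* (a) We adapt the hole-filling argument of Widman (1971). By changing $\lambda$ one cube at a time, we may assume that $l$ vanishes except on one cube $Q'$. Let $e=\Xi(\lambda)-\Xi(\lambda')$ and $\mathcal E_j=\sum_{|Q-Q'|\ge j}[e]_Q^2$. By (12), $\mathcal E_0\le Cl_{Q'}^2$.

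Let $j_0=\varrho+5$ and $v=(1-\omega_{Q',j+j_0})\diamond e$. Both $\Xi(\lambda)-v$ and $\Xi(\lambda')+v$ are feasible, since each of their coefficients is a convex combination of two feasible coefficients. As $v=0$ on $Q'$, the optimality inequalities add up to $A^0(e,v)\le0$.

Outside a transition layer, $v$ equals either $0$ or $e$. Within the layer we apply (4), and obtain $\mathcal E_{j+2j_0}\le C(\mathcal E_j-\mathcal E_{j+2j_0})$. So $\mathcal E_j$ decays geometrically.

(b) Let $\nu$ be the Lagrange multiplier of the integral constraints. The optimality conditions for $e=S(\lambda)$ are then those for $\Xi(\lambda+y)$. Let $v$ have $k$th component $\bar\phi_k+e_k$ and all other components zero. Both $e+v$ and $e-v$ are feasible, so $\nu_k=A(e,v)-\lambda[v]$. If $\|\lambda\|_*\le1$ then $\|v\|\le C$, so $|\nu_k|\le C\|\lambda\|_*$. Also $\|Re\|_\infty\le C\|e\|\le C\|\lambda\|_*$. The last claim follows from (a) and (3). ∎

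### S5 Proofs of Theorems 1 and 2

Put $Z_n=\sqrt n(\mathbb E_n-E)\ell_0'$ and $\lambda_0=-I(\bar\theta-\theta_0,\cdot)-2\zeta\Omega(\bar\theta,\cdot)$. By (3), $|\lambda_0|_\infty\le Ca_n$. Expanding (2) gives
$$\delta_n(Z)=\sqrt n\{\bar\theta-\theta_0+S(Z/\sqrt n+\lambda_0)\}.\tag{13}$$

The part of $Z_n$ that belongs to a cube $Q$ is a normalized sum of independent centered vectors in the Hilbert space dual to $[\cdot]_Q$. All moments of their norms are $O(1/K)$. By Rosenthal's inequality, $Z_n$ has an envelope with
$$E\,l_Q^a+E\,l_*^a\le C_aK^{a/2}\quad\text{for all }a\ge2.\tag{14}$$
Hence $\|Z_n\|_*=O_P(\sqrt K)$ and $|Z_n|_\infty=\tilde O(\sqrt K)$.

*Approximate solution.* For feasible $e\in V$ define
$$\Delta(e)=\mathbb E_n(\ell'_{\bar\theta+e}-\ell_0')+I(\bar\theta+e-\theta_0,\cdot),\qquad\lambda(e)=Z_n/\sqrt n+\lambda_0+\Delta(e).$$
Then $\rho_n'(\bar\theta+e)=\lambda(e)-A(e,\cdot)$ on $V$. If $\|e\|_\infty$ and $\|e'\|_\infty$ are $\tilde O(r_n)$, then (5), (8) and Lemma 2 give
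$$|\Delta(e)|_\infty=\tilde O(r_n),\qquad\|\Delta(e)-\Delta(e')\|_*=\tilde O(r_n)\|e-e'\|.\tag{15}$$
Also $\|\Delta(0)\|_*=O_P(r_n^2)$. Indeed, $(\mathbb E_n-E)\ell_0''[\bar\theta-\theta_0,\cdot]$ has mean squared norm $O(a_n^2K/n)$, and the Taylor remainder is $O_P(a_n^2)$.

Let $e_0=0$ and $e_{j+1}=S\{\lambda(e_j)\}$. Then $\|e_1\|=O_P(r_n)$. Lemma 5(b), (12) and (15) show inductively that, for each fixed $j$,
$$\|e_j\|_\infty=\tilde O(r_n),\qquad\|e_{j+1}-e_j\|=\tilde O(r_n^{j+1}).$$

*Comparison with $\hat\theta$.* Take $\tilde\theta=\bar\theta+e_j$ and $v=\hat\theta-\tilde\theta$. The optimality inequality for $e_j$ gives
$$\rho_n'(\tilde\theta)[v]\le\{\Delta(e_j)-\Delta(e_{j-1})\}[v]=\tilde O(r_n^{j+1})\|v\|.$$
For $j$ large enough, A3 and Lemma 4 yield $\|v\|=o_P(n^{-2})$, and so $\|v\|_\infty=o_P(1/n)$. This proves Theorem 1. It also proves
$$\|\hat\theta-\bar\theta-S(Z_n/\sqrt n+\lambda_0)\|=\tilde O(r_n^2).\tag{16}$$

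*Gaussian coupling.* We use Theorem 1.1 of Zhai (2018). For i.i.d. centered vectors in $\mathbb R^\nu$ with norm at most $a$, it states that the normalized sum is within quadratic Wasserstein distance $5a\sqrt\nu(1+\log n)/\sqrt n$ of the Gaussian vector with the same covariance.

Apply this in the dual of $V$ to the centered version of $\ell_0'1\{m\le n^\gamma\}$. Here $\nu\le Cq$ and $a\le\sqrt Kn^{C\gamma}$. Removing the truncation changes both the sum and its Gaussian counterpart by $O(1/n)$ in quadratic mean. So an optimal coupling has $\|Z_n-Z\|_*=\tilde O(\sqrt{qK/n})$ on $V$. The bound in Theorem 2 now follows from (12), (13) and (16).

*Sharpness.* We use a lattice argument, as Zhai (2018) does. Take $p=d=\varrho=1$, $\zeta=0$, $\phi_0=1$ and Gamma scores. Then $\hat\phi$ is the pooled histogram. Group the cells into $\lfloor q/2\rfloor$ disjoint pairs. The differences of $\sqrt n\hat\phi$ within pairs lie in $(q\sqrt n/m_+)\mathbb Z$, where the total count $m_+$ lies in $[cn,Cn]$ whp.

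Whp the constraints in (2) are inactive, so the corresponding differences of $\delta_n(Z)$ coincide with independent $\mathrm N(0,2q/EU)$ variables. For each fixed value of $m_+$, each of these is at least a quarter of the spacing away from the lattice with probability $1/2+o(1)$. By Hoeffding's inequality and a union bound, whp at least $q/8$ of them are, simultaneously for all values of $m_+$. The $L^2$ error is therefore at least $cq/\sqrt n$. ∎

### S6 Proof of Theorem 3

By Theorem 2 it suffices to study $Y=\sqrt nS(Z/\sqrt n+\lambda_0)$, which differs from $\delta_n(Z)$ by a nonrandom term. Write $Y^\circ=Y-EY$.

By (12), shifting $Z$ by $I(f,\cdot)$ with $f\in T$ changes $Y$ by a vector $e$ with $I(e,e)\le A(e,e)\le I(f,f)$. The Gaussian Poincaré and concentration inequalities therefore give
$$\sigma_n^2\le I(u,u),\qquad\mathrm{Var}\,\lambda[Y]\le C\|\lambda\|_*^2,\tag{17}$$
and they show that $L(Y^\circ)$ is uniformly sub-Gaussian.

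Extend $Z$ to $L^2(B^*)$ with the covariance of $\ell_0'$. As in Lemma 1, this covariance is $M$ plus an operator with bounded kernel. In the inner product $\langle\cdot,M\cdot\rangle$, its square root is therefore the identity plus a Hilbert–Schmidt operator. Hence we can write $Z=W+Z'$, where $W$ is white noise with covariance $M$ and $Z'$ is a centered element of $L^2$, jointly Gaussian with $W$.

The restrictions of $W$ to different cubes are independent. By (3), any basis $(v_i)$ orthonormal for $[\cdot]_Q$ satisfies $\sum_i|v_i(t)|^2\le C$ on $Q$. So $W$ and $Z$ have envelopes satisfying (14). In particular $E\|Y\|\le C\sqrt K$ and $\mu_n=O(\sqrt K)$, and Lemma 5(b) gives $\|Y\|_\infty=o_P(\sqrt n)$.

*Step 1: reduction to the local program.* For each $k$ fix a smooth bump $\omega\ge0$ supported where $\phi_{0k}>0$. Let $\chi_k$ have $\omega\diamond1$, normalized to integral one, as its $k$th and only nonzero component. Then $\|\chi_k\|\le C$, and whp the constraints on the coefficients used by $\chi_k$ are inactive. So whp the multiplier in Lemma 5(b) satisfies
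$$\sqrt n\,\nu_k=A(Y,\chi_k)-Z[\chi_k]-\sqrt n\lambda_0[\chi_k].$$
Let $\nu_k^\circ$ be the centered right side. It has bounded variance by (17). Whp,
$$Y=\Xi_n(W+y_n),\qquad y_n=Z'-RY^\circ+\nu^\circ,\tag{18}$$
where $\Xi_n(\lambda)=\sqrt n\,\Xi\{(\lambda+\lambda_n)/\sqrt n\}$ for a nonrandom $\lambda_n$. Lemma 5(a) and (12) hold for $\Xi_n$, with constants that do not depend on $\lambda_n$.

The $y_n$ are centered and bounded in quadratic mean. They are also tight in $L^2$, since (17) gives $E\|\Pi RY^\circ\|_2^2\le C\|\Pi R\|_{\mathrm{HS}}^2$ for every orthogonal projection $\Pi$.

*Step 2: a local central limit theorem.* For bounded $f$, let $F_f(W)=\langle f,\Xi_n(W)\rangle$. Its term at $*$ is Gaussian and independent of the others. Let $F_Q$ be its integral over $Q$, and let $F_Q^j$ be the conditional expectation of $F_Q$ given $W$ on the cubes with $|Q'-Q|\le j$.

Lemma 5(a) and (14), applied after resampling parts of $W$, give
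$$E(F_Q-EF_Q)^4\le CK^{-2},\qquad E(F_Q-F_Q^j)^2\le CK^{-1}e^{-cj}.$$
They also show that resampling $W$ on $Q'$ changes $F_Q-F_Q^j$ by at most $CK^{-1/2}\exp\{-c\max(j,|Q-Q'|)\}$ in quadratic mean. Summing over $Q$ and applying the Efron–Stein inequality gives
$$\mathrm{Var}\sum_Q(F_Q-F_Q^j)\le Ce^{-cj}.\tag{19}$$

For fixed $j$, the $F_Q^j$ have a dependency graph of bounded degree. A sum of $K$ such variables with fourth central moments $O(K^{-2})$ is asymptotically normal after centering, whenever its variance converges (Baldi and Rinott, 1989). The same holds after adding $W[f']$ for bounded $f'$.

By (19) and a diagonal argument, every subsequence has a further subsequence along which $(F_f-EF_f,W[f'])$ converges, in finite-dimensional distributions, to a jointly Gaussian process $(\mathbb G[f],W[f'])$. The convergence extends to all $f,f'\in L^2$, because $\mathrm{Var}\,F_f\le C\|f\|_2^2$. We work along this subsequence.

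*Step 3: linear response.* Fix bounded $f$ and $y$. By Lemma 5(a), $|F_Q(W+y)-F_Q(W)|\le C/K$. The sum of the local conditional expectations of these differences thus has variance $O(1/K)$ for fixed $j$. Since (19) also holds with $\lambda_n+y$ in place of $\lambda_n$, the variance of $F_f(W+y)-F_f(W)$ tends to zero.

By the Cameron–Martin formula, its mean is
$$E\big[(F_f-EF_f)\exp\{W[M^{-1}y]-\tfrac12\langle y,M^{-1}y\rangle\}\big]\to\mathrm{Cov}(\mathbb G[f],W[M^{-1}y])=:\langle f,Dy\rangle.$$
This defines a bounded linear operator $D$. The maps $\Xi_n$ are uniformly Lipschitz. Therefore, for every $f\in L^2$ and uniformly for $y$ in compact subsets of $L^2$,
$$F_f(W+y)-F_f(W)=\langle f,Dy\rangle+o_P(1).\tag{20}$$
By (12), $e=\Xi_n(W+y)-\Xi_n(W)$ satisfies $2\langle f,Me\rangle-\langle f,Mf\rangle\le\langle e,Me\rangle\le\langle y,e\rangle$. Taking $f=Dy$ and passing to the limit gives
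$$\langle Dy,MDy\rangle\le\langle y,Dy\rangle.\tag{21}$$

*Step 4: the limit is Gaussian.* Pass to a further subsequence along which $y_n$, $\nu^\circ$ and the linear functionals of $Y^\circ$ converge jointly with the variables of Step 2. Call the limits $y$, $\nu$ and $\mathbb Y$. Tightness allows us to put $y_n$ in (20). All the limits are centered, so (18) yields
$$\mathbb Y=\mathbb G+Dy,\qquad y=Z'-R\mathbb Y+\nu,\qquad\textstyle\int_B\mathbb Y=0.$$
Here $R\mathbb G$ is a Gaussian element of $L^2$, because $R$ is Hilbert–Schmidt. Thus
$$\mathcal T(y,\nu):=\Big(y+RDy-\nu,\ \int_BDy\Big)=\Big(Z'-R\mathbb G,\ -\int_B\mathbb G\Big).$$
The operator $\mathcal T$ is a compact perturbation of the identity, so its range is closed. If $\mathcal T(y,\nu)=0$, then $v=Dy$ lies in $T$, and (21) gives
$$I(v,v)\le\langle y+Rv,v\rangle=\langle\nu,v\rangle=0.$$
So $Dy=0$ on the kernel of $\mathcal T$. It follows that $Dy$ is a bounded linear function of $\mathcal T(y,\nu)$, and hence $\mathbb Y$ is Gaussian. By uniform integrability, $L(Y^\circ)$ converges along the subsequence to $\mathrm N(0,\lim\sigma_n^2)$.

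*Step 5: inactive cubes.* Consider the cubes $Q$ at distance at least $(3\varrho+3)h$ from the boundary of $B$. Let $G_Q$ be the event that all coefficients of $\sqrt n\bar\phi+Y$ with $\tau_j$ within $(\varrho+1)h$ of $Q$ are at least $\sqrt K$. We claim that, for large $n$ and uniformly in $Q$,
$$\Pr(G_Q)\ge c.\tag{22}$$

Let $s$ have all $p$ components equal to $\omega_{Q,\varrho+1}\diamond1$, with $s(*)=0$. For each $\varepsilon>0$ we can write
$$A^0(s,\cdot)=\langle f,\cdot\rangle+\lambda,\qquad\|f\|_2\le C_\varepsilon K^{-1/2},\quad|\lambda|_\infty\le\varepsilon.$$
Only the penalty term needs comment. If $Nh\le C/\varepsilon$, use the inverse inequality $\|\mathrm Hv\|_2\le CN^2\|v\|_2$ and take $\lambda=0$. Otherwise, note that the coefficients of $\mathrm Hs$ are second difference quotients of $\omega_{Q,\varrho+1}$, so the two Hessians differ by $O(N^{-1}h^{-3})$. By (3), replacing $s$ by the smooth bump in $\zeta\Omega(s,\cdot)$ costs an envelope $C/(Nh)$. Two integrations by parts then give $f$.

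Shift $Z$ by $\tau\sqrt Kf$, with $\tau>0$. Positive multiples of $s$ are feasible, so $\Xi\{A^0(ts,\cdot)\}=ts$ for $t\ge0$. Compare the shifted $Y$ with $\tau\sqrt Ks$, using both parts of Lemma 5, (14) and $\sqrt na_n=O(\sqrt K)$. For large $n$, with probability at least $1/2$, the relevant coefficients of the shifted $Y$ are at least
$$\sqrt K(\tau-C\varepsilon\tau-C),$$
where $C$ does not depend on $\varepsilon$ or $\tau$. Choose $\varepsilon$ small and then $\tau$ large, so that $G_Q$ has probability at least $1/2$ under the shifted law. By Lemma 1, the shift has bounded Cameron–Martin norm on $T$. The Cauchy–Schwarz inequality now gives (22).

Where $\phi_{0k}=0$, the $k$th component of $\delta_n(Z)$ equals $\sqrt n\bar\phi_k+Y_k$. This is always nonnegative, and it is at least $\sqrt K$ on $Q$ when $G_Q$ occurs. So (22) proves part (b).

*Step 6: the variance does not vanish.* Let $e_\tau$ be the change in $Y$ when $Z$ is shifted by $\tau L$. Let $v\in V$ use only coefficients whose constraints are inactive. For small $\tau>0$, stationarity gives $A(e_\tau,v)=\tau L(v)$. By (12) and the Cauchy–Schwarz inequality, $L(e_\tau)/\tau\ge L(v)^2/A(v,v)$. The Cameron–Martin formula and Fatou's lemma give, for any such random $v$,
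$$\sigma_nI(u,u)^{1/2}\ge\mathrm{Cov}\{L(Y),Z[u]\}=\lim_{\tau\downarrow0}EL(e_\tau)/\tau\ge E\{L(v)^2/A(v,v)\},\tag{23}$$
with $0/0=0$.

To choose $v$, subtract the constant $L(\chi_k)$ from the $k$th component of $g$, and call the result $\tilde g$. It converges in $L^2$ to a nonzero limit, since $L\ne0$ on $T$. Let $\psi_Q=\omega_{Q,\varrho}\diamond1$ and $g_Q=\int\psi_Q\tilde g/\int\psi_Q$. Put
$$v'=\tilde g(*)1_{\{*\}}+\sum_Q1_{G_Q}\,g_Q\psi_Q,\qquad v=v'-\sum_k\chi_k\int_Bv_k'.$$
This $v$ is admissible whp, and we replace it by zero otherwise. By (4), $\|v\|\le C$. When $v$ is admissible,
$$L(v)=|\tilde g(*)|^2+\sum_Q1_{G_Q}|g_Q|^2\int\psi_Q.$$
Local averages converge in $L^2$ and $\int\psi_Q\ge1/K$, so (22) gives $\liminf EL(v)>0$. Then (23) gives $\liminf\sigma_n>0$. Together with Step 4, this proves part (a). ∎

### S7 Proof of Theorem 4

We first show that $u$ is smooth. For $v\in T$ with $v(*)=0$, formula (1) gives
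$$I(u,v)=\int_Bv(t)^TE\{\hat U(X)\,\ell_0'(X\cup t)[u]\}\,dt.$$
Substitute $\ell(x\cup t)=\ell(x)+\log\hat U(x)^T\phi(t)$. On $B$ we obtain
$$g(t)=M(t)u(t)+E\Big\{\hat U\,\frac{\hat U'[u]^T\phi_0(t)}{\hat U^T\phi_0(t)}\Big\}+\text{constant}.\tag{24}$$
We have $|\hat U'[u]|\le w|u|_x|\hat U|$, and $|\hat U||\varphi|\le w\,\hat U^T\varphi$ for $\varphi\ge0$. By dominated convergence, $M(t)$ and the expectation in (24) are smooth functions of the vector $\phi_0(t)$. Hence $u\in C^2$.

Take $\bar\theta$ as in Section S1, so that $a_n=O(h^2)$ and $r_n=O(n^{-1/4-c})$. By Theorem 1, (5), (8) and Lemma 2, $\hat A-A=\tilde O(r_n)$ in operator norm. With (15) and (16) this gives, in the norm $\|\cdot\|$,
$$\check\theta=\bar\theta+A^{-1}(Z_n/\sqrt n+\lambda_0)+\tilde O(r_n^2).$$
Writing $u_n=A^{-1}L\in V$, we get
$$L(\check\theta-\theta_0)=Z_n[u_n]/\sqrt n+I(\bar\theta-\theta_0,u-u_n)-2\zeta\Omega(\bar\theta,u_n)+o_P(n^{-1/2}).$$

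Let $\bar u\in V$ be $u\diamond1$ recentered to have zero integral, with $\bar u(*)=u(*)$. For $v\in V$,
$$|A(u_n-\bar u,v)|=|I(u-\bar u,v)-2\zeta\Omega(\bar u,v)|\le Ch^2\|v\|,$$
so $\|u_n-\bar u\|\le Ch^2$. The two nonrandom terms in the expansion are therefore $O(h^4)=o(n^{-1/2})$, and $Z_n[u_n-u]=o_P(1)$. Also $L(\hat A^{-1}L)=L(u_n)+o_P(1)\to I(u,u)$.

If all components are positive, Theorem 1 shows that whp all fitted coefficients are positive. Then $\rho_n'(\hat\theta)=0$ on $V$, so $\check\theta=\hat\theta$. The influence function $\ell_0'[u]$ lies in the tangent space $\{\ell_0'[v]:v\in T\}$ and represents $L$. This gives efficiency (Van der Vaart, 2000, Lemma 25.23). ∎

### S8 Proof of Theorem 5

Let $J=\{\phi_{01}=0\}$ and $L(\theta)=\alpha_2$. In (24) we have $g=0$ on $B$. As functions of $\phi_0(t)$, the matrix $M$ is homogeneous of degree $-1$ and the expectation is homogeneous of degree $0$. So $u$ is continuous, and $u_1=a\phi_{02}$ on $J$ for a constant $a$.

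*We first show that $a\ne0$ for small $\beta$.* Vary $\alpha_2$ at unit speed while keeping $\beta$, $\alpha_1+\alpha_2$, $\alpha_1\phi_1+\alpha_2\phi_2$ and $\sqrt{\alpha_1\alpha_2}(\phi_1-\phi_2)$ fixed. This defines $v\in T$ with $L(v)=1$. The path preserves the law of $m$ and the first two moments of $\Lambda/(U_1+U_2)$, which is independent of $m$. Hence $\ell_0'[v]$ vanishes for $m\le2$, and it does not depend on $\beta$. It follows that $I(v,v)=O(\beta^3)$, and so $I(u,u)\ge1/I(v,v)\ge c\beta^{-3}$.

Suppose $a=0$. Along the direction $u$, the count in $J$ then remains negative binomial with shape $\alpha_2$. Its first three probabilities satisfy $2p_0p_2/p_1^2=1+1/\alpha_2$ and $p_i\ge c\beta^2$. By the Cauchy–Schwarz inequality, the derivative of $\log p_i$ along $u$ is at most $\{I(u,u)/p_i\}^{1/2}$ in absolute value. Therefore
$$I(u,u)=L(u)\le C\beta^{-1}I(u,u)^{1/2}.$$
The constants do not depend on $\beta\le1$, so this contradicts the lower bound for small $\beta$.

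*We now show that the drift does not vanish.* Let $\mu\in T$ be any weak limit point of the bounded sequence $E\delta_n(Z)/\sqrt K$. By Theorem 3(b), $\mu\ne0$.

Let $v\in T$ be smooth, with $v_1>0$ on $J$. Whp the only active constraints concern the first component near $J$. So whp the recentered spline $\bar v$ obtained from $v\diamond1$ is a feasible direction at $\delta_n(Z)$, and
$$Z[\bar v]\le I\{\delta_n(Z),\bar v\}+O_P(h^2\sqrt K).$$
Dividing by $\sqrt K$ and using (17) gives $I(\mu,v)\ge0$. By approximation, this holds for every continuous $v\in T$ with $v_1>0$ on $J$.

These $v$ form a cone that is open in the uniform norm. The functional $I(\mu,\cdot)$ is nonzero, so it is strictly positive on that cone. Either $u$ or $-u$ belongs to the cone, so $L(\mu)=I(\mu,u)\ne0$. Hence $\liminf|\mu_n|/\sqrt K>0$, and Theorem 3(a) completes the proof. ∎
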